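\documentclass[10pt,leqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\adj}{adj}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}[1]{\mathbf{E_{0_{#1}}}}

\begin{document}

\title[Semimonotone $\Z$-matrices of exact order two]{On the invertibility of semimonotone $\Z$-matrices of exact order two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chauhan and Dubey determined the signs of the principal minors of a semimonotone $\Z$-matrix of exact order $2$, and so proved that it is invertible. We give a short proof of their theorem that uses only the definitions and elementary properties of determinants. It needs no structure theory of almost semimonotone matrices and no case distinction. The same argument shows that the inverse is a $\Z$-matrix and that there is exactly one negative eigenvalue. Chauhan and Dubey proved these two statements for $3\times3$ matrices and conjectured them for larger ones.
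\end{abstract}

\maketitle

\section{Introduction}

A real square matrix $A$ is semimonotone if no nonzero vector $x\ge0$ has $Ax$ negative on the whole support of $x$. Such matrices arise in linear complementarity theory \cite{CPS}. The minimal matrices without this property, called almost semimonotone, were studied by Tsatsomeros and Wendler \cite{TW}. Chauhan and Dubey \cite{CD} placed both classes in a hierarchy, the semimonotone matrices of exact order $k$. Their main result \cite[Theorem~3.9]{CD} concerns an $n\times n$ $\Z$-matrix of exact order $2$: its principal minors of order at most $n-2$ are nonnegative, those of orders $n-1$ and $n$ are negative, and its inverse has a positive diagonal.

The proof in \cite{CD} finds the sign of a Schur complement in two cases, according to whether the diagonal vanishes. It draws on four earlier results. These are the equivalence of semimonotonicity and nonnegativity of principal minors for $\Z$-matrices \cite[Theorem~7]{Chu}, the nonpositivity of the inverse of an almost semimonotone matrix \cite[Corollary~5.4]{TW}, the presence of a negative entry in each of its rows and columns \cite[Theorems~3.6 and~3.7]{CD23}, and the monomial structure of almost semimonotone $\Z$-matrices with zero diagonal \cite[Theorem~4.1]{CD24}.

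The closest older work is on the $F_0$-matrices of Johnson \cite{Joh} and Smith \cite{Smi}, surveyed by Mondal and Sivakumar \cite{MS}. These are the $\Z$-matrices whose principal minors of order at most $n-2$ are nonnegative, with at least one negative principal minor of order $n-1$. A \emph{nonsingular} $F_0$-matrix is known to have a negative determinant and an inverse that is a $\Z$-matrix (see \cite[Theorem~2.5]{MS}). However, $F_0$-matrices can be singular, so this result does not give invertibility.

In this paper, we derive all of \cite[Theorem~3.9]{CD} from one classical fact about the signs of cofactors, whose short proof is included. None of the results above is used. The main simplification is in the proof of invertibility. The expansion of $\det A$ along a row has no positive term. If it vanished, a column of the adjugate would be a null vector with a zero entry, and hence a principal submatrix of order $n-1$ would be singular.

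Section~\ref{sec:prelim} fixes the notation and proves the fact about cofactors. Section~\ref{sec:two} contains the proof of the theorem and its consequences. Section~\ref{sec:k} shows that invertibility fails for exact order $3$.

\section{Preliminaries}\label{sec:prelim}

All matrices and vectors are real, and inequalities between them are entrywise. We write $e$ for the all-ones vector and $e_i$ for the $i$th unit vector. The submatrix of $M$ with rows in $\alpha$ and columns in $\beta$ is $M_{\alpha\beta}$; its rows and columns keep their original labels.

A square matrix $M$ is a \emph{$\Z$-matrix} if $m_{ij}\le0$ for all $i\ne j$. It is \emph{semimonotone} if each nonzero $x\ge0$ has an index $j$ with $x_j>0$ and $(Mx)_j\ge0$. Padding vectors with zeros shows that semimonotonicity passes to principal submatrices.

The adjugate satisfies $M\adj(M)=\adj(M)M=(\det M)I$, and the adjugate of a $1\times1$ matrix is $[1]$. By cofactor expansion, $(\adj(M)b)_j$ is the determinant of $M$ with column $j$ replaced by $b$. For $M$ of order $m$ we also have
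\begin{equation}\label{eq:char}
\det(M+tI)=t^m+\sigma_1t^{m-1}+\dots+\sigma_{m-1}t+\det M,
\end{equation}
where $\sigma_r$ is the sum of the principal minors of $M$ of order $r$.

The next lemma is a form of the classical nonnegativity of the adjugate of an $M$-matrix (see \cite{Ost,FP}). Inductions of this kind go back to Frobenius \cite{Fro}.

\begin{lemma}\label{lem:adj}
Let $M$ be a $\Z$-matrix of order $m$ whose principal minors of order at most $m-2$ are nonnegative. Then the off-diagonal entries of $\adj(M)$ are nonnegative. In particular, if all proper principal minors of $M$ are nonnegative, then $\adj(M)\ge0$.
\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=1$ being trivial. Let $j\ne i$ and $\alpha=\{1,\dots,m\}\setminus\{i\}$. The entry $\adj(M)_{ji}$ is the determinant of $M$ with column $j$ replaced by $e_i$. Interchanging columns $i$ and $j$ and expanding along the column $e_i$ gives
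\[
\adj(M)_{ji}=-\bigl(\adj(M_{\alpha\alpha})\,M_{\alpha i}\bigr)_j .
\]
This is nonnegative, because $M_{\alpha i}\le0$ and, by induction, $\adj(M_{\alpha\alpha})\ge0$. The last assertion follows from $\adj(M)_{ii}=\det M_{\alpha\alpha}$.
\end{proof}

\section{Semimonotone Matrices of Exact Order 2}\label{sec:two}

We first recall the class introduced in \cite[Definition~3.1]{CD}.

\begin{definition}
A matrix $A\in\R^{n\times n}$ is \emph{semimonotone of exact order $k$}, or an \emph{$\E{k}$-matrix}, if its principal submatrices of order $n-k$ are all semimonotone and none of larger order is.
\end{definition}

For $k=2$ we assume $n\ge3$. This is implicit in \cite[Theorem~3.9]{CD}, whose proof uses it through \cite[Proposition~3.8]{CD}. It is also necessary: for $n=2$ the condition on order $n-2$ is vacuous, and $-I$ has positive determinant.

\subsection{The Sign Pattern in $\R^{3\times3}$}

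For $n=3$ the $\Z$-property is automatic, as observed in \cite[Theorem~3.3]{CD}. This size will therefore need no separate computation.

\begin{proposition}\label{prop:three}
Every $\E{2}$-matrix $A\in\R^{3\times3}$ has negative off-diagonal entries.
\end{proposition}

\begin{proof}
The diagonal of $A$ is nonnegative, since the principal submatrices of order $1$ are semimonotone. For a principal submatrix $M$ of order $2$, there is a nonzero $x\ge0$ with $(Mx)_i<0$ whenever $x_i>0$. As $m_{ii}\ge0$, the vector $x$ cannot have just one positive entry. Hence $x>0$ and $m_{ij}x_j<-m_{ii}x_i\le0$ for $i\ne j$.
\end{proof}

\subsection{Principal Minors and the Inverse in $\R^{n\times n}$}

The following is \cite[Theorem~3.9]{CD}, with the added conclusion that $A^{-1}$ is a $\Z$-matrix.

\begin{theorem}\label{thm:main}
Let $n\ge3$, and let $A\in\R^{n\times n}$ be both a $\Z$-matrix and an $\E{2}$-matrix. Then:
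\begin{itemize}
\item[(a)] The principal minors of $A$ of order at most $n-2$ are nonnegative.
\item[(b)] The principal minors of $A$ of order $n-1$ are negative.
\item[(c)] $\det A<0$.
\item[(d)] $A^{-1}$ exists and is a $\Z$-matrix with positive diagonal entries.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Suppose $M$ is a principal submatrix of least order with $\det M<0$. By Lemma~\ref{lem:adj}, the vector $x=\adj(M)e$ is nonnegative, and $Mx=(\det M)e<0$. So $M$ is not semimonotone, and its order exceeds $n-2$.

(b) Let $M$ be a principal submatrix of order $n-1$. There is a nonzero $x\ge0$ with $(Mx)_j<0$ whenever $x_j>0$. When $x_j=0$, the $\Z$-property gives $(Mx)_j\le0$. Hence $N=M+tI$ satisfies $Nx\le0$ for some $t>0$. By (a) and \eqref{eq:char}, the proper principal minors of $N$ are nonnegative and $\det M<\det N$. Lemma~\ref{lem:adj} now gives $(\det N)x=\adj(N)Nx\le0$. Thus $\det M<\det N\le0$.

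(c) By (a), (b) and Lemma~\ref{lem:adj}, $\adj(A)$ has negative diagonal entries and nonnegative off-diagonal entries. Let $v\ne0$ be its first column, so that $Av=(\det A)e_1$. Since $a_{11}\ge0$ by (a), every term of
\[
\det A=a_{11}v_1+a_{12}v_2+\dots+a_{1n}v_n
\]
is nonpositive. Suppose $\det A=0$. Then $Av=0$ and every term vanishes. The first row of $A$ is nonzero by (b), so $v_j=0$ for some $j$. With $\alpha=\{1,\dots,n\}\setminus\{j\}$, we get $A_{\alpha\alpha}v_\alpha=0$ and $v_\alpha\ne0$, contrary to (b).

(d) Divide $\adj(A)$, whose signs were found in (c), by $\det A<0$.
\end{proof}

\begin{remark}
Parts (a) and (b) also follow from \cite[Theorem~7]{Chu}; they are proved here to keep the argument self-contained. In part (c) it matters that \emph{every} principal minor of order $n-1$ is nonzero. The singular $F_0$-matrix
\[
\begin{bmatrix}0&-1&-1\\-1&0&0\\-1&0&0\end{bmatrix}
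\]
of \cite[Section~4.1]{MS} has the null vector $(0,1,-1)^T$, whose zero entry corresponds to the one vanishing principal minor of order $2$.
\end{remark}

The signs of the principal minors give two further properties at once.

\begin{corollary}\label{cor}
Let $A$ be as in Theorem~\ref{thm:main}. Then $A$ has exactly one negative eigenvalue, counted with algebraic multiplicity, and all off-diagonal entries of $A^{-1}$ are negative.
\end{corollary}

\begin{proof}
By \eqref{eq:char}, the constant and linear coefficients of the monic polynomial $\det(A+tI)$ are negative, and the others are nonnegative. By Descartes' rule of signs it has exactly one positive root, counted with multiplicity.

Next, let $B=A^{-1}$, $i\ne j$ and $\beta=\{1,\dots,n\}\setminus\{i,j\}$. Jacobi's formula for the minors of an inverse gives
\[
b_{ii}b_{jj}-b_{ij}b_{ji}=\frac{\det A_{\beta\beta}}{\det A}\le0 .
\]
By Theorem~\ref{thm:main}(d), $b_{ij}b_{ji}\ge b_{ii}b_{jj}>0$ and $b_{ij}\le0$. Hence $b_{ij}<0$.
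\end{proof}

\begin{remark}
By Proposition~\ref{prop:three}, these results apply to every $3\times3$ $\E{2}$-matrix. Such a matrix therefore has a negative determinant, an inverse that is a $\Z$-matrix, and exactly one negative eigenvalue. This is \cite[Theorem~3.6]{CD}.

For general $n$ they confirm \cite[Conjecture~3.11]{CD}, which asserts that a principal block of $A^{-1}$ of order $n-1$ is a $\Z$-matrix and that $A$ has exactly one negative eigenvalue. We claim no novelty for these two conclusions. Once $A$ is known to be a nonsingular $F_0$-matrix, the first is contained in \cite[Theorem~2.5]{MS}; for the eigenvalues of such classes of $\Z$-matrices, see \cite{Smi,Nab}. We do not address \cite[Conjecture~3.12]{CD}, which drops the $\Z$-hypothesis.
\end{remark}

\section{Semimonotone Matrices of Higher Exact Order}\label{sec:k}

The proof of Theorem~\ref{thm:main}(c) applies Lemma~\ref{lem:adj} to $A$ itself, and so needs the principal minors of order $n-2$ to be nonnegative. For exact order $3$ this fails, and so does the conclusion.

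\begin{example}
For $s>0$, let
\[
A=-\begin{bmatrix}0&s&1&1\\ s&0&1&1\\ 1&1&0&s\\ 1&1&s&0\end{bmatrix}.
\]
The diagonal is zero, and $Me<0$ for every principal submatrix $M$ of order at least $2$. Thus $A$ is a $\Z$-matrix in $\E{3}$. The vectors
\[
(1,1,1,1)^T,\quad(1,1,-1,-1)^T,\quad(1,-1,0,0)^T,\quad(0,0,1,-1)^T
\]
are eigenvectors with eigenvalues $-s-2$, $2-s$, $s$ and $s$, so $\det A=s^2(s^2-4)$. Hence $A$ is singular for $s=2$ and has positive determinant for $s>2$. This gives a negative answer to the second question in \cite[Remark~4.1]{CD}, which asks whether every $\E{k}$-matrix with $1\le k<n$ has a negative determinant and an inverse that is a $\Z$-matrix.
\end{example}

\end{document}
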